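# Recommendation Systems and Observant Users: Learning without Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system learns only from the choices of its users, and a user who has seen how her predecessor fared is hard to steer toward an experiment. Bahar, Smorodinsky and Tennenholtz showed that learning is nevertheless possible with two arms, two states, small subsidies, and users who do not know their place in line. We remove all four restrictions. For any number of Bernoulli arms with independent priors on $(0,1)$ under which every arm can be explored, we give an exactly incentive compatible mediator that pays nothing. It matches the regret bound of standard bandit algorithms up to a prior-dependent factor. In the original two-state model we show that the additive cost of incentives with $N$ users is $(\kappa+o(1))\log^*N$, for an explicit constant $\kappa$.

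## 1 Introduction

A platform that recommends restaurants or routes (a *mediator*) depends on its users (the *agents*) to try the alternatives. Each agent wants the alternative that currently looks best, whereas later agents would gain from an experiment. The mediator's advantage is that it knows more of the history than any one agent does.

Kremer, Mansour and Perry [12] modelled this as a bandit problem in which recommendations must be incentive compatible. Mansour, Slivkins and Syrgkanis [14] obtained optimal regret rates for many arms. Sellke and Slivkins [16] characterized the independent priors under which all arms can be explored. In these papers agents learn nothing from one another. Bahar, Smorodinsky and Tennenholtz [2] allowed agents to see the actions of their neighbors in a network.

Our starting point is a later paper by the same authors [3], in which each agent sees both the action and the reward of her predecessor. There is a safe arm and a risky arm with two possible success probabilities. For all $\epsilon,\beta>0$, their *innkeeper mediator* is incentive compatible, pays at most $\beta$, and attains a $1-\epsilon$ fraction of the optimal reward. Their proof requires a population of order $1/(\beta\epsilon^2)$ and relies on agents being ignorant of their place in a uniformly random order.

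We strengthen that theorem in two ways.

- **Many arms and general priors, without payments.** We allow any number of arms with independent priors, and agents who know exactly when they arrive. The only explorability condition we need is the one that is necessary even when agents observe nothing. The regret is $O(\ln N)$ for finitely supported priors, $O(\ln^2N)$ for priors with bounded densities, and $O(\sqrt{N\ln N})$ in general.
- **The cost of incentives in the original model.** The best payment-free mediator loses $(\kappa+o(1))\log^*N$ relative to the best planner who can dictate actions. The constant $\kappa$ is positive exactly when a single failure makes the safe arm strictly preferable.

To our knowledge, [3] is the strongest earlier guarantee for this observation structure. Ramalingam, Bastani and Roth [15] obtain approximate incentive compatibility for agents who are uncertain of their arrival time and see only their recommendation. Chakarov, Cohen and Srebro [5] allow general external information, with deterministic rewards, and separate several notions of rational behavior.

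From [3] we borrow the ideas of opening with a passive phase and of making switching agents indifferent. Hiding rare experiments among good recommendations is due to [14]. We turn stored rewards into coins with prescribed biases, as in Bernoulli factories [11], which Dughmi et al. [6] used to obtain exact incentive compatibility in mechanism design. We also use arm elimination [7], Wald's sequential test [18], and tower-like schedules familiar from learning in few rounds [1].

## 2 Model

There are $N$ agents and $m\ge2$ arms. Arm $a$ yields Bernoulli rewards with mean $\mu_a$, independently across pulls given $\mu=(\mu_1,\dots,\mu_m)$. The means are independent random variables in $(0,1)$ with commonly known distributions. Write
$$e_a=E\mu_a,\qquad \Delta_a=\max_c\mu_c-\mu_a,\qquad \pi_a(1)=\mu_a,\quad \pi_a(0)=1-\mu_a .$$
An arm is *constant* if its mean is deterministic. We merge constant arms of equal mean and order the arms so that $e_1\ge\dots\ge e_m$, with constant arms last among ties. We assume
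$$P(\mu_a<e_m)>0\quad\text{for every }a<m. \tag{E}$$
This is the non-dominance condition of [16], in a form that admits a safe arm. Under (E), only arm $m$ can be constant.

Agent $t$ knows $t$, sees her predecessor's action and reward $(a_{t-1},r_{t-1})$, and receives a private recommendation. The mediator knows $N$, sees the entire history, and may randomize. It makes no payments. All probabilities are computed under compliance, so $a_t$ also denotes the recommendation.

An event $F$ *supports* arm $c$ if $E[(\mu_c-\mu_j)\mathbf 1_F]\ge0$ for all $j$. It is *neutral* if it supports every arm. Its *density* is the function $P(F\mid\mu)$.

A mediator is **incentive compatible (IC)** if $\{a_1=c\}$ and every event
$$\{a_{t-1}=a,\ r_{t-1}=r,\ a_t=c\}$$
support $c$. We call the latter event a *stay* if $c=a$ and a *switch* otherwise. As in [3], indifferent agents comply.

A disjoint union of events supporting $c$ supports $c$. Hence richer messages cannot help the mediator, and our notion of IC implies IC under a random arrival order. The **regret** is $\mathrm{Reg}_N=\sum_{t\le N}E\Delta_{a_t}$.

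**The two-state model** of [3] has a safe arm $S$ that pays $b$ and a risky arm $R$. The mean of $R$ is $p_H$ in state $H$, which has probability $q\in(0,1)$, and $p_L$ in state $L$. We take $0<p_L<b<p_H<1$ and assume, as in [3], that $qp_H+(1-q)p_L>b$. This is a special case of our model: the mediator can simulate Bernoulli$(b)$ rewards for $S$, and hiding them from the agents preserves IC. Put
$$w_H=q(p_H-b),\qquad w_L=(1-q)(b-p_L),\qquad \Lambda=\frac{1-p_L}{1-p_H},$$
$$I=p_L\ln\frac{p_L}{p_H}+(1-p_L)\ln\Lambda,\qquad \kappa=\max\{0,\ w_L-w_H/\Lambda\}.$$
Note that $w_H>w_L$. Finally, $\log^*N$ is the number of applications of $\ln$ needed to bring $N$ down to at most $1$.

## 3 The mediator

A natural attempt is to recommend the best-looking arm most of the time and to insert occasional experiments. This fails because a well-informed mediator rarely changes its mind, so an agent who is told to switch infers that she is being used for an experiment. There are three underlying difficulties.

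- An agent can always copy her predecessor, so $E\mu_{a_t}$ can never decrease. This is the improvement principle of social learning (see [4]).
- The reward an agent sees shifts her belief, and the recommendation must remain optimal after the shift.
- Without payments, the mediator cannot repair even a tiny estimation error in an indifference condition.

### 3.1 An informal description

Our *relay mediator* starts an experiment in one realization at the same stage as it ends one in another. It has three phases.

- **Pre-intervention.** The mediator recommends the best arm given the history. After sufficiently many stages, an agent told to copy her predecessor strictly prefers to do so, whichever reward she saw. This slack protects all later stays.
- **Scouting.** With small probability the mediator visits all the arms, leaving each after a long run of failures. Along the way it stores other rewards without acting on them.
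- **Relay.** The mediator runs an elimination algorithm on a randomly shifted cyclic schedule. The shift makes the probabilities of entering and leaving each arm equal. With small probability the mediator acts as a *decoy* instead. A decoy uses stored rewards to generate additional switches, chosen so that an agent asked to switch is indifferent among all the arms.

Scouting and acting as a decoy are random modes of a single mediator. Agents are not told which mode it is in.

### 3.2 Pseudo-code

The parameters $T,\eta,k,n,B,K,\ell_0,\gamma$ depend only on the prior. So do two functions $\zeta_0,\zeta$ with values in $(0,1]$, whose arguments consist of $d_0$ and $d$ samples of every arm, respectively. All are fixed in Section 5.5. The mediator keeps the following variables.

- A **stock** of rewards. A pull is earmarked for the stock before it is made. Its reward affects no recommendation until it is *drawn*. Rewards are drawn oldest first, and only once.
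- A **pointer** $U\in[0,1)$. The interval $[(a-1)/B,a/B)$ is *slot* $a$, for $a=1,\dots,m$.
- A **plan**, consisting of a home arm $h$ and a set $\mathcal A$ of active arms. It prescribes $a$ if $U$ is in slot $a$ and $a\in\mathcal A$. Otherwise it prescribes $h$.
- A **record** $\mathcal D$, consisting of the scout status, the rank, the initial home arm and the filed rewards, all defined below.

**Pre-intervention phase** (stages $1,\dots,T$).

1. Recommend the arm with the highest posterior mean given the history, breaking ties toward the lowest index.

**Scouting phase** (the next $m(n+k)+1$ stages). The default is to repeat the previous arm. If $r_1=\dots=r_{T-1}=1$, in which case $a_T=1$, then with probability $\eta$ do the following instead.

2. For $a=1,\dots,m$: recommend $a$ for $n$ stages and stock the rewards. Then recommend $a$ for $k$ more stages. If any of these $k$ rewards is $1$, revert to the default for the rest of the phase.
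3. In the last stage, draw an array $Y$ of $d_0$ samples of each arm. With probability $\zeta_0(Y)$, become a **scout** and recommend a uniformly random arm. Otherwise repeat arm $m$.

**Relay phase** (until stage $N$).

4. Choose $U$ uniformly. A scout receives **rank** $\ell$ with probability $2^{1-\ell}/\gamma$, for each $\ell\ge\ell_0$. In all other cases the rank is $0$. Let $\mathcal A$ contain all arms. A scout sets $h=\mathrm{MASK}(1-m/B)$, and a non-scout sets $h$ to the previous arm.
5. For $\ell=\ell_0,\ell_0+1,\dots$, run a **batch** of $M_\ell=B2^\ell$ blocks of $K$ stages each, always recommending what the plan prescribes. Between consecutive blocks of the same batch:
   - If the rank is not $\ell$, add $1/M_\ell$ to $U$ modulo $1$.
   - If the rank is $\ell$ and $U$ is in slot $a$, compute $c=\mathrm{MASK}(2m/(\gamma M_\ell))$ and add $(c-a)/B$ to $U$.
   - Otherwise leave $U$ unchanged.
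6. If the rank exceeds $\ell$, stock all rewards of batch $\ell$.
7. If the rank is below $\ell$, file the rewards of each block under the index $(\ell,\lfloor M_\ell U\rfloor)$, without recording the order of the blocks. At the end of the batch:
   - Estimate each $a\in\mathcal A$ by the average of the $K2^\ell$ rewards from slot $a$.
   - Remove from $\mathcal A$ every arm whose estimate is more than $2\varepsilon_\ell$ below the largest, where $\varepsilon_\ell=\sqrt{\ln N/(K2^\ell)}$.
   - Set $h$ to the lowest-indexed maximizer of $E[\mu_a\mid\mathcal D]$ over all arms.

**Subroutine** $\mathrm{MASK}(\rho)$, called after action $a$ and reward $r$.

- Draw a pair of samples of each arm, and replace the first sample of arm $a$ by $r$. Unless every pair equals $(r,1-r)$, return $a$.
- Draw an array $Y$ of $d$ samples of each arm, with vector of averages $\bar Y$. Return each $c\ne a$ with probability
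$$\frac{\zeta(Y)}{2m}-\frac{f_{arc}(\bar Y)}{\rho}, \tag{1}$$
and return $a$ otherwise. The $f_{arc}$ are deterministic, stage-dependent affine functions defined in Lemma 5.4.

## 4 Main Results and Proof sketch

**Theorem 4.1.** *For every prior satisfying (E) there is a constant $C$ such that, for all $N\ge2$, the relay mediator is IC and*
$$\mathrm{Reg}_N\le C\sum_{a=1}^m E\left[\min\left\{N\Delta_a,\frac{\ln N}{\Delta_a}\right\}\right].$$
*If (E) fails, no IC mediator ever recommends arm $m$.*

The minimum is read as $0$ when $\Delta_a=0$. The bound is always $O(\sqrt{N\ln N})$, and it is $O(\ln N)$ for finite supports. If all non-constant arms have bounded densities, then $P(0<\Delta_a\le x)=O(x)$ and the bound is $O(\ln^2N)$. For smooth priors this is the optimal order even without incentives [13].

In the two-state model, Theorem 4.1 gives the guarantee of [3] with $\beta=0$ and a population of order $\epsilon^{-1}\ln(1/\epsilon)$. A different mediator gives a sharp result.

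**Theorem 4.2.** *In the two-state model, the least regret of an arbitrary policy is $\frac{w_L}{I}\ln N+O(1)$. The least regret of an IC mediator is*
$$\frac{w_L}{I}\ln N+\kappa\log^*N+o(\log^*N).$$

The first assertion is classical in nature and is included as the benchmark.

**Sketch of proof.** For Theorem 4.1, Lemmas 5.1 and 5.2 handle stays. Lemma 5.3 builds a coin whose success makes all arms equally attractive. Lemma 5.4 uses it to make every switch neutral while preserving the decoy's distribution over arms, so that the step can be repeated. In a batch of length $\Theta(2^\ell)$ the decoy mode needs only probability $O(2^{-\ell})$, and so costs $O(1)$.

For Theorem 4.2, the agent who has just seen a failure limits how likely $R$ can be in state $L$. When $\kappa>0$, exploration must therefore be paused with constant probability. A pause that starts at stage $t$ rests on at most $t$ samples, so it must end by stage $e^{O(t)}$. Resuming exploration in state $L$ requires a comparable probability of pulling $S$ in state $H$. This cost recurs $\log^*N$ times, and a rotating schedule of pauses attains it.

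**Remark (boundary parameters).** If $p_H=1$, leaving $R$ at the first failure is IC and has bounded regret. If $p_L=0$ and $\kappa>0$, learning is impossible when agents know their stage. Agent 2 takes $R$ exactly when $r_1=1$, which reveals $H$, and by induction no later switch is IC.

If agents have a uniform belief about their stage, the sequential test of Section 5.6 is itself IC for large $N$, even when $p_L=0$. Summed over stages, each type of stay at $R$ has probability $\Omega(N)$ in state $H$ and $O(\ln N)$ in state $L$. A similar benefit of unknown positions was noted in [12]. Thus subsidies can be dropped throughout the parameter range of [3].

## 5 Appendix: Proofs

We first prove four lemmas under (E) and deduce Theorem 4.1 from them. We then turn to the two-state model. Implied constants may depend on the prior and on parameters fixed independently of $N$.

One may generate the stocked rewards in advance, as a separate i.i.d. sequence for each arm. Given $\mu$, newly drawn samples are then independent of all earlier recommendations, unstocked rewards and draws. We use this throughout.

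### 5.1 Determining the length of the first phase

Let $\Gamma_a=\max\{0,\mu_a-\max_{c\ne a}\mu_c\}$. The first lemma provides the slack for stays. Its optional stopping step is the standard argument that greedy play can settle on one arm [17, Ch. 11].

**Lemma 5.1.** *There are $T$ and $\lambda\in(0,1)$ such that, for all $a\ne c$ and $r$,*
$$E[\mathbf 1\{a_T=a\}\pi_a(r)(\mu_a-\mu_c)]\ge3\lambda,\qquad E[\mathbf 1\{a_T=a\}\pi_a(r)\Gamma_a]\ge3\lambda .$$

**Proof.** Run step 1 forever, and let $\hat\mu^t_a$ be the posterior mean of $\mu_a$ before stage $t$.

We claim that every arm is pulled along the history in which all rewards are $0$. Suppose $a$ is not. Some arm $c$ is pulled infinitely often, and its posterior mean tends to $\operatorname{ess\,inf}\mu_c$ while remaining at least $e_a\ge e_m$. By (E), $c=m$. But along this history $\hat\mu^t_m\le e_m\le e_a$, so the tie-breaking rule never selects $m$. This is a contradiction.

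Consequently each arm $a$ is the unique posterior maximizer after some history of positive probability. For $a=m$ this holds when it is first pulled. For $a<m$ it holds if that first pull is replaced by a success.

At such a history, choose a level strictly between the two highest posterior means. While $\hat\mu_a^t$ exceeds this level, arm $a$ is pulled and the other posterior means are unchanged. By optional stopping for the bounded martingale $\hat\mu_a^t$, this lasts forever on an event $F_a$ of positive probability.

Almost surely $\hat\mu_a^t\to\mu_a$ if $a$ is pulled infinitely often. Hence $E[\mathbf 1\{a_t=a\}|\mu_a-\hat\mu_a^t|]\to0$. Writing $\hat\pi^t_a(r)$ for the posterior mean of $\pi_a(r)$, we obtain
$$E[\mathbf 1\{a_t=a\}\pi_a(r)(\mu_a-\mu_c)]=E[\mathbf 1\{a_t=a\}\hat\pi^t_a(r)(\hat\mu^t_a-\hat\mu^t_c)]+o(1).$$
The last integrand is nonnegative and has a positive limit on $F_a$. By Fatou's lemma, the first expectation in the statement is positive for all large $T$.

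Fix such a $T$. The event $\{a_T=a\}$ has positive probability, so its density is positive on all of $(0,1)^m$. Independence and (E) give $P(\Gamma_a>0)>0$. Thus the second expectation is also positive, and a small enough $\lambda$ works. Q.E.D.

### 5.2 Recommendations to stay

Call a stage $s\ge T$ *close* if $P(a_s\ne a_T)\le\lambda$, and *efficient* if $E\Delta_{a_s}\le\lambda$. The next lemma applies to any continuation of the first phase.

**Lemma 5.2.** *Every stay at stage $t>T$ supports the recommended arm in each of these cases:*

1. *Stages $t-1$ and $t$ are close.*
2. *Stage $t$ is efficient, and stage $t-1$ is close or efficient.*

**Proof.** Let $F=\{a_{t-1}=a_t=a,\ r_{t-1}=r\}$ and $c\ne a$. In the first case,
$$E[\mathbf 1_F(\mu_a-\mu_c)]\ge3\lambda-P(a_{t-1}\ne a_T)-P(a_t\ne a_{t-1})\ge0 .$$

For the second case, note that $\mu_a-\mu_c\ge\Gamma_a-\Delta_a$, and that $\Gamma_a\le\Delta_j$ for $j\ne a$. Hence $\mathbf 1\{a_t=a\}(\mu_a-\mu_c)\ge\Gamma_a-\Delta_{a_t}$ pointwise, and
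$$E[\mathbf 1_F(\mu_a-\mu_c)]\ge E[\mathbf 1\{a_{t-1}=a\}\pi_a(r)\Gamma_a]-\lambda .$$
If $t-1$ is close, the expectation on the right is at least $2\lambda$ by Lemma 5.1. If $t-1$ is efficient, it is at least $E[\pi_a(r)\Gamma_a]-E\Delta_{a_{t-1}}\ge2\lambda$. Q.E.D.

### 5.3 Making an agent indifferent

A fixed number of samples suffices to select an exactly neutral part of an event.

**Lemma 5.3.** *Let $G$ be a bounded positive function of $\mu$. There are $d$ and $\zeta:\{0,1\}^{m\times d}\to(0,1]$ such that, if $Y$ consists of $d$ conditionally independent samples of each arm, then*
$$E[G(\mu)\zeta(Y)(\mu_a-e_m)]=0\quad\text{for all }a.$$

**Proof.** The equation is trivial for a constant arm. Let $J$ be the set of non-constant arms and put $X=(\mu_a-e_m)_{a\in J}$. By (E) and $e_a\ge e_m$, each coordinate takes both signs with positive probability. By independence, every open orthant has positive probability.

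For $s\in\{-1,1\}^J$, let $F_s$ be the event that $\bar Y_a>e_m$ for exactly those $a\in J$ with $s_a=1$. Put $v_s=E[G\mathbf 1_{F_s}X]$. As $d\to\infty$, the law of large numbers shows that the negative part of $G\mathbf 1_{F_s}s_aX_a$ has expectation tending to $0$. The expectation of its positive part stays bounded away from $0$. So for large $d$, each $v_s$ lies in the open orthant with signs $s$.

These vectors lie in no closed half-space through the origin, so they generate $\mathbb R^J$ as a cone. Write $-E[GX]=\sum_s\alpha_sv_s$ with $\alpha_s\ge0$, and take $\zeta$ proportional to $1+\sum_s\alpha_s\mathbf 1_{F_s}$. Q.E.D.

### 5.4 Masking the switches

The next lemma replaces subsidies. It shows that a decoy can conceal any sufficiently rare switches.

**Lemma 5.4.** *For every bounded positive function $\sigma(\mu)$ there are $d$, $\zeta$ and $\gamma>0$ with the following property. Let $\rho>0$, and let $F$ be an event determined before $r_{t-1}$ is realized, with*
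$$P(F,\ a_{t-1}=a\mid\mu)=\rho\sigma(\mu)\quad\text{for all }a.$$
*Suppose that $F$ does not depend on undrawn stock, and that on $F$ the reward $r_{t-1}$ is unstocked and the stock holds $d+2$ samples of each arm. Fix a rule for $a_t$ outside $F$ such that $P(F^c,\ a_t\ne a_{t-1})\le\gamma\rho$. Then there are affine functions $f_{arc}$ for which recommending $\mathrm{MASK}(\rho)$ on $F$ has these consequences:*

1. *Every switch at stage $t$ is neutral.*
2. *If $P(F^c,a_t=a\mid\mu)=P(F^c,a_{t-1}=a\mid\mu)$ for all $a$, then $P(F,a_t=a\mid\mu)=\rho\sigma(\mu)$ for all $a$.*

**Proof.** Put $G=\sigma\prod_j\mu_j(1-\mu_j)$. Take $d$ and $\zeta$ from Lemma 5.3, and let $z(\mu)=E[\zeta(Y)\mid\mu]$.

The form $E[Gfg]$ is an inner product on the finite-dimensional space of affine functions of the non-constant means. For $c\ne a$, let $F_{arc}=F^c\cap\{a_{t-1}=a,r_{t-1}=r,a_t=c\}$. Define $f_{arc}$ to be the unique element of that space with
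$$E[Gf_{arc}\,g]=E[\mathbf 1_{F_{arc}}\,g]\quad\text{for all affine }g. \tag{2}$$
It depends linearly on the density of $F_{arc}$. Moreover $|f_{arc}|\le C_1P(F_{arc})$ on $[0,1]^m$, where $C_1$ depends only on $G$ and the prior. Set $\gamma=\min\zeta/(2mC_1)$. Then (1) lies in $[0,1/m]$, so the subroutine is well defined.

Consider the part of $F$ on which $(a_{t-1},r_{t-1})=(a,r)$ and every pair equals $(r,1-r)$. Its density is
$$\rho\sigma\,\pi_a(r)\pi_a(1-r)\prod_{j\ne a}\mu_j(1-\mu_j)=\rho G,$$
whatever $a$ and $r$ are. Since $f_{arc}$ is affine, $E[f_{arc}(\bar Y)\mid\mu]=f_{arc}(\mu)$. The part of the switch $(a,r,c)$ that lies in $F$ therefore has density
$$G\cdot\left(\frac{\rho z}{2m}-f_{arc}\right). \tag{3}$$
Take $g=\mu_j-e_m$. By (2) and (3), the integral of $g$ over the entire switch is $\frac{\rho}{2m}E[Gzg]=0$. This proves part 1.

For part 2, sum (3) over the switches into $a$ and subtract its sum over the switches out of $a$. There are $2(m-1)$ of each, so the terms containing $z$ cancel. By hypothesis, the same signed sum of the densities of the events $F_{arc}$ is zero. By linearity, so is the signed sum of the functions $f_{arc}$. Q.E.D.

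### 5.5 Proof of the main theorem

We choose the parameters and then prove Theorem 4.1 in three propositions.

**Finding the scouting parameters.** Take $T,\lambda$ from Lemma 5.1 and let $\eta=\lambda/3$. The event that step 2 is completed on arms $1,\dots,a$ has density
$$G_a=\eta\,\mu_1^{T-1}\prod_{j\le a}(1-\mu_j)^k .$$
Given this event, the mean of $\mu_j$ is $e_j$ for $j>a$. For $j\le a$ it tends to $\operatorname{ess\,inf}\mu_j$ as $k\to\infty$. By (E) we can fix $k\ge1$ so that this event supports arm $a+1$ for every $a<m$.

Apply Lemma 5.3 to $G_m$ to obtain $d_0,\zeta_0$. The event that the mediator becomes a scout and recommends a given arm in step 3 is then neutral. Its density is
$$\sigma=G_m\,E[\zeta_0(Y)\mid\mu]/m,$$
which does not depend on $n$.

**Finding the relay parameters.** Take $d,\zeta,\gamma$ from Lemma 5.4 for this $\sigma$. Choose an integer $B\ge3m/\lambda$ and put $K=2(d+2)B$. Choose $\ell_0\ge1$ with $2^{2-\ell_0}\le\gamma$ and $m2^{-\ell_0/2}\le\lambda/3$. Finally, let $n=d_0+(d+2)M_{\ell_0}$.

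The rank probabilities sum to at most $1$. The initial stock covers steps 3 and 4 and batch $\ell_0$. A scout of rank $\ell>\ell_0$ stocks at least $K2^{\ell-1}=(d+2)M_\ell$ samples of each arm in batch $\ell-1$, which covers batch $\ell$.

**Proposition 5.5.** *The relay mediator is well defined and IC.*

**Proof.** The first phase recommends a posterior maximizer, so it is IC. The switches of the scouting phase were handled in the choice of parameters. We check the remaining switches and then the stays.

*The first stage of the relay phase.* Regard $U$ as chosen at the outset. Apply Lemma 5.4 to $F=\{\text{scout},\ U\ge m/B\}$ with $\rho=1-m/B$. Outside $F$, a switch requires $U<m/B$, and the recommendation does not depend on MASK. The lemma requires $m/B\le\gamma(1-m/B)$. We include this in the choice of $B$, which is possible because $\gamma$ was fixed first. All switches at this stage are then neutral.

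*Switches within a batch.* We show by induction that at the start of every batch
$$U\text{ is uniform and independent of }(\mu,\mathcal D). \tag{4}$$
This holds initially, because step 4 computes $h$ without reference to $U$. Note that the plan is always a function of $\mathcal D$.

Assume (4) at the start of batch $\ell$, and let $F=\{\text{rank}=\ell,\ U<m/B\}$. This event does not change during the batch. The scout event has density $m\sigma$, so the part of $F$ at each arm initially has density $\rho\sigma$, where $\rho=2m/(\gamma M_\ell)$.

Outside $F$, either the pointer is stationary or a uniform pointer rotates under a fixed plan. Hence the density of each arm outside $F$ is constant throughout the batch. A switch there requires the pointer to cross one of the $m+1$ slot endpoints, which has probability at most $(m+1)/M_\ell\le\gamma\rho$. Both parts of Lemma 5.4 therefore apply at each block boundary in turn, and all switches within the batch are neutral.

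We now verify (4) at the end of the batch, conditionally on the rank.

- If the rank exceeds $\ell$, the record is unchanged and the pointer has been rotated by a fixed amount.
- If the rank is below $\ell$, the pointer has again been rotated by a fixed amount, and has visited each cell $[i/M_\ell,(i+1)/M_\ell)$ once. The plan is constant on each cell. Given $\mu$ and the old record, the law of the filed rewards therefore does not depend on $U$.
- If the rank is $\ell$, the record is unchanged and the pointer moves only on $F$. Given $\mu$, its slot follows a Markov chain whose transitions depend neither on $\mathcal D$ nor on the offset within the slot. By part 2 of Lemma 5.4, these transitions preserve the uniform distribution. The offset is unchanged.

*Switches between batches.* The pointer does not move between batches, and $\mathcal A$ can only shrink. So a switch after batch $\ell$ occurs only when the rank is below $\ell$, and it leads to the new home arm. In this case the last action, the last reward and the next action are all functions of $(U,\mathcal D)$. By (4), the new home arm maximizes $E[\mu_a\mid U,\mathcal D]$. The switch therefore supports it.

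*Stays.* Up to the end of the first batch, $P(a_t\ne a_T)\le\eta+m/B\le\lambda$, so these stages are close.

Afterward, the record of a non-scout contains at least $2^{\ell_0}$ samples of every arm from the first batch. The empirically best arm in those samples has a gap of at most twice the largest estimation error. Its expected gap is thus at most $m2^{-\ell_0/2}$. The home arm does at least as well conditionally on $\mathcal D$. Hence
$$E\Delta_{a_t}\le\eta+m/B+m2^{-\ell_0/2}\le\lambda,$$
so these stages are efficient. Lemma 5.2 now covers every stay after stage $T$. Q.E.D.

**Proposition 5.6.** *The relay mediator satisfies the regret bound of Theorem 4.1.*

**Proof.** The first batch ends after $O(1)$ stages, and there are $O(\ln N)$ batches. Batch $\ell+1$ has $O(2^\ell)$ stages, and the rank is at least $\ell$ with probability $O(2^{-\ell})$. These cases contribute $O(\ln N)$ in total.

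By Hoeffding's inequality [10], each estimate in step 7 errs by more than $\varepsilon_\ell$ with probability at most $2N^{-2}$. Outside an event of probability $O(1/N)$, no such error occurs. Then a best arm is never removed, and every arm surviving step 7 in batch $\ell$ has $\Delta_a\le4\varepsilon_\ell$.

Consider batch $\ell+1$ when the rank is below $\ell$. We have $\Delta_{a_t}\le\Delta_h+\sum_{a\in\mathcal A}\Delta_a$. Also $E[\Delta_h\mid\mathcal D]\le E[\sum_{a\in\mathcal A}\Delta_a\mid\mathcal D]$, since $\mathcal A$ is nonempty and determined by $\mathcal D$. The remaining regret is therefore
$$O(1)+O\Big(\sum_aE\Big[\Delta_a\sum_{\ell:\,2^\ell\le N}2^\ell\,\mathbf 1\{\Delta_a\le4\varepsilon_\ell\}\Big]\Big).$$
The inner sum is $O(\min\{N,\ln N/\Delta_a^2\})$. Finally, $\min\{N\Delta_a,\ln N/\Delta_a\}\ge\Delta_a\ln N$ and $E\Delta_1>0$, so the additive $O(\ln N)$ is absorbed into $C$. Q.E.D.

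The last claim of the theorem is the known obstruction to exploration (cf. [16]). We include its proof for completeness.

**Proposition 5.7.** *If (E) fails, no IC mediator recommends arm $m$.*

**Proof.** For some $a<m$ we have $\mu_a\ge e_m$ almost surely. By our ordering convention, the inequality is strict with positive probability. Suppose $t$ is the first stage with $P(a_t=m)>0$. The density of this event is everywhere positive and does not depend on $\mu_m$. Thus
$$E[(\mu_m-\mu_a)\mathbf 1\{a_t=m\}]=E[(e_m-\mu_a)\mathbf 1\{a_t=m\}]<0,$$
which contradicts IC. Q.E.D.

Theorem 4.1 follows from Propositions 5.5–5.7.

### 5.6 Exchanges in the two-state model

From here on we work in the two-state model and reuse letters freely. Let $P_H,P_L$ denote probabilities given the state, and put
$$\nu(F)=w_HP_H(F)-w_LP_L(F).$$
An event supports $R$ when $\nu\ge0$ and supports $S$ when $\nu\le0$. Define
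$$x_t=w_HP_H(a_t=R),\quad y_t=w_LP_L(a_t=R),\quad W_t=x_t-y_t,\quad W^*=w_H(1-1/\Lambda).$$
The regret at stage $t$ is $w_H-W_t$. For $F\subseteq\{a_t=R\}$, write $F^r=F\cap\{r_t=r\}$. Since $x_t\le w_H$,
$$\nu(\{a_t=R\}^0)=(1-p_H)(x_t-\Lambda y_t)\ge(1-p_L)(W_t-W^*),\qquad \nu(\{a_t=R\}^1)\ge p_HW_t. \tag{5}$$
Call stage $t$ *steady* if $x_t\ge\Lambda y_t$. Both values of $\nu$ in (5) are then nonnegative. A stage with $W_t\ge W^*$ is steady.

At steady stages it suffices to check the switches.

**Lemma 5.8.** *Suppose $a_1=R$ and all switches up to stage $t+1$ support the recommended arm. Then $W_1\le\dots\le W_{t+1}$, and the stay at $S$ at stage $t+1$ supports $S$. If stage $t$ is steady, the stays at $R$ at stage $t+1$ support $R$.*

**Proof.** Each increment of $W$ is the $\nu$-value of the switch to $R$ minus the values of the switches to $S$, so it is nonnegative. Hence $\nu(a_t=S)=W_1-W_t\le0$. Removing the switch to $R$ keeps this value nonpositive. Likewise, removing a switch to $S$ from $\{a_t=R\}^r$ keeps its value nonnegative. Q.E.D.

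The next lemma pauses exploration on one event and resumes it on another. All events in it are known to the mediator after stage $t$.

**Lemma 5.9.** *Let stage $t$ be steady. Let $A,O\subseteq\{a_t=R\}$ be disjoint, and let $A'\subseteq\{a_t=S\}$. Suppose that for both $r$*
$$\nu(A^r)\le0\le\nu(A^r)+\nu(O^r),\qquad\text{and that}\qquad \nu(A')\ge\nu(A).$$
*There is a randomized subevent $O'\subseteq O$ with $\nu(O')=-\nu(A)$ such that the following switches support the recommended arms: $A\cup O'$ moves to $S$ at stage $t+1$, and $A'\cup O'$ moves to $R$ at stage $t+2$. If there is no other switch at stage $t+1$, that stage is steady.*

**Proof.** Select $O'$ from $O^r$ by an independent coin of probability $-\nu(A^r)/\nu(O^r)$, with $0/0=0$. Both switches to $S$ are then neutral, and the switch to $R$ has value $\nu(A')-\nu(A)\ge0$. At stage $t+1$, the quantities $x$ and $y$ fall by the same amount, which preserves $x\ge\Lambda y$. Q.E.D.

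We call this *exchanging $A$ for $A'$*, and we call $O'$ the *escort*. Unless stated otherwise, $O=\{a_t=R\}\setminus A$. The condition on $O$ then follows from steadiness.

We also recall the sequential test [18]. For a sequence of rewards of $R$, let $Z_n$ be the log-likelihood ratio of $L$ against $H$ for its first $n$ entries. Let $\tau=\min\{n:Z_n\ge\ln N\}$. Wald's identity and a change of measure give
$$E_L\tau\le\frac{\ln N+\ln\Lambda}{I},\qquad P_H(\tau<\infty)\le\frac1N. \tag{6}$$
Pulling $R$ for $\tau$ stages and $S$ thereafter thus has regret at most $\frac{w_L}{I}\ln N+O(1)$.

### 5.7 Proof of Theorem 4.2

We use the standard fact that, for fixed $\alpha>0$, iterating $s\mapsto e^{\alpha s}$ from a sufficiently large $s_1$ takes $\log^*s-\log^*s_1+O(1)$ steps to pass $s\ge s_1$.

**Proposition 5.10.** *Every policy has regret at least $\frac{w_L}{I}\ln N-O(1)$. Every IC mediator has regret at least $\frac{w_L}{I}\ln N+(\kappa-o(1))\log^*N$.*

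**Proof.** Let $N_R,N_S$ count the pulls of the two arms, and put $\Phi=w_HE_HN_S$. The regret equals $\Phi+w_LE_LN_R$, and we may assume it is $O(\ln N)$.

The data-processing inequality for bandits [9] states that every $[0,1]$-valued function $g$ of the history satisfies
$$I\,E_LN_R\ge\mathrm{kl}(E_Lg,E_Hg)\ge E_Lg\,\ln(1/E_Hg)-\ln2,$$
where kl is the binary relative entropy. Take $g=N_S/N$, for which $E_Lg=1-O(\ln N/N)$. This gives
$$\mathrm{Reg}_N\ge\frac{w_L}{I}\ln N+\Phi-\frac{w_L}{I}\ln(1+\Phi)-O(1),$$
which proves the first claim. For the second, it suffices to show that IC implies $\Phi\ge(\kappa-o(1))\log^*N$. We may assume $\kappa>0$ and $\Phi\le\kappa\log^*N$.

Let $u_t=w_LP_L(a_t=S,a_{t+1}=R)$ and $v_t=w_LP_L(a_t=R,a_{t+1}=S)$. IC for a switch to $R$ gives $u_t\le w_HP_H(a_t=S)$. Since the two kinds of switch alternate,
$$\sum_tu_t\le\Phi,\qquad\sum_tv_t\le\Phi+w_L .$$
IC for a stay at $R$ after a failure gives $(1-p_L)y_t-v_t\le w_H(1-p_H)$. Equivalently,
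$$w_LP_L(a_t=S)\ge\kappa-\frac{v_t}{1-p_L}. \tag{7}$$

Put $s_1=\log^*N$ and $s_{i+1}=2s_i+\lceil(2\Lambda)^{2s_i}\rceil$. For each $i$ with $s_{i+1}\le N$, choose $t\in[s_i,2s_i)$ with $v_t\le(\Phi+w_L)/s_i$.

Let $F$ be the event that $S$ is pulled at all stages from $t$ to $s_{i+1}$. Then $w_HP_H(F)(2\Lambda)^{2s_i}\le\Phi$. The histories defining $F$ contain fewer than $2s_i$ pulls of $R$, so
$$P_L(F)\le\Lambda^{2s_i}P_H(F)\le4^{-s_i}\Phi/w_H .$$
Together with (7), this yields
$$\sum_{t'=s_i}^{s_{i+1}-1}u_{t'}\ge w_L\big(P_L(a_t=S)-P_L(F)\big)\ge\kappa-O(s_1/s_i).$$
There are $(1-o(1))\log^*N$ such indices $i$, and $\sum_is_1/s_i\le2$. Summing proves the claim. Q.E.D.

**Proposition 5.11.** *For every $\delta>0$ and all large $N$, some IC mediator has regret at most $\frac{w_L}{I}\ln N+(\kappa+\delta)\log^*N+O(1)$, where the last term may depend on $\delta$.*

**Proof.** If $\kappa=0$, then $W_1=w_H-w_L\ge W^*$. The switches of the sequential test support $S$ once $N\ge w_H/w_L$, so the test is IC by Lemma 5.8.

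Now suppose $\kappa>0$. Fix integers $0<D<B$ such that $\phi=D/B$ satisfies $\phi w_L>\kappa$ and $(D+1)w_L/B\le\kappa+\delta$. The mediator chooses a uniform *cohort* $U\in\mathbb Z_B$ and proceeds in four steps. It repeats the previous arm unless a switch is specified.

*Step 1: reaching a steady stage.* Let $j\ge1$ be the least integer with $w_Hp_H^j>\Lambda w_Lp_L^j$. Start with $R$, and switch to $S$ after any failure in stages $1,\dots,j$. By minimality, $x_t\le\Lambda y_t$ for $t\le j$, so these switches support $S$. Stays after a success support $R$ by (5), and stays at $S$ are covered by Lemma 5.8.

Let $F$ be the event of $j$ initial successes. At stage $j+1$, the vector $v^0=(x_{j+1},y_{j+1})$ satisfies $x>\Lambda y$, and
$$W^0:=W_{j+1}=p_Hx_j-p_Ly_j\le(p_H-p_L/\Lambda)x_j=(1-1/\Lambda)x_j\le W^* .$$

From stage $j+1$ on, regard the rewards of $R$ as read in order from a sequence that is i.i.d. given the state. Define $Z_n$ and $\tau$ from this sequence. Put $z=\ln(w_Hp_H/(w_Lp_L))>0$. For sample sizes $n_0\le n_1\le\dots$ to be chosen, define the events
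$$\mathcal P_0=\{Z_{n_0}\ge z\},\qquad \mathcal P_{i+1}=\{Z_{n_{i+1}}\ge z\}\cup\big(\mathcal P_i\cap\{Z_{n_{i+1}}>0\}\big).$$
On $\mathcal P_i$ the mediator provisionally believes that the state is $L$. Hoeffding's inequality gives a constant $c>0$ with
$$P_H(\mathcal P_i)+P_L(\mathcal P_i^c)=O(e^{-cn_i}), \tag{8}$$
uniformly in the sample sizes.

*Step 2: collecting $n_0$ samples in every realization.* Let $Q_0=\mathcal P_0\cap\{U\in\{1,\dots,D\}\}$. Our target is to pull $S$ exactly on $Q_0$. Let $v^1$ and $W^1$ be the corresponding values of $(x,y)$ and $W$. As $n_0\to\infty$,
$$W^1\to w_H-(1-\phi)w_L>W^* .$$
We take $n_0$ to be a constant large enough that $W^1>W^*$ and that the uses of (8) below are valid.

Choose an independent uniform $V\in\{1,\dots,M\}$ and an independent event $F'$ of probability $s\le1/2$. Put
$$A_0=Q_0\cap F\cap F',\qquad A_g=(Q_0\cap\{V=g\})\setminus A_0\quad(g\ge1),\qquad A'_g=F^c\cap\{V=g+1\}.$$
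For $g=0,\dots,M$, wait $n_0+1$ stages and then exchange $A_g$ for $A'_g$. Note that $A'_M$ is empty.

We check the conditions of Lemma 5.9. At its exchange, $A_g$ is contained in $\{a_t=R\}$ and is determined before the latest pull. Given the state, the latest reward is therefore independent of $A_g$. By (8), $P_H(A_g)/P_L(A_g)=O(e^{-cn_0})$, uniformly in $s$ and $M$. Hence $\nu(A_g^r)<0$ for both $r$.

For $1\le g<M$,
$$\nu(A_g)\le\frac{w_H-w_L-W^1+sw_L}{M}\le\frac{w_H-w_L-W^0}{M}=\nu(A'_g),$$
provided $sw_L\le W^1-W^0$. For $g=M$ the required inequality is immediate. For $g=0$ it holds when $M$ is large given $s$, because $\nu(A_0)<0$ is fixed while $\nu(A'_0)\to0$.

Between exchanges, $(x,y)$ lies within $O(s+1/M)$ of the segment joining $v^0$ and $v^1$. Both endpoints satisfy $x>\Lambda y$. Choosing $s$ small and then $M$ large therefore makes every stage steady.

This step is thus IC and takes $O(1)$ stages. It reaches the target, with more than $n_0$ entries read in every realization. From now on $W_t\ge W^1>W^*$ as long as the switches are IC, so by Lemma 5.8 only the switches need checking.

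*Step 3: rotating the pauses.* Let $t^*=\lceil\sqrt{\ln N}\rceil$. Let $t_0=\dots=t_D$ be a constant so large that $e^{ct/2}\ge2t$ for $t\ge t_0$. Define
$$t_{i+D+1}=\min\{\lceil e^{ct_i/2}\rceil,\ t^*\},\qquad n_1=\dots=n_D=n_0,\qquad n_{i+D+1}=n_0+t_i .$$
At the start of round $i=0,1,\dots$, arm $S$ is pulled exactly on $\mathcal P_i\cap\{U\in\{i+1,\dots,i+D\}\}$. We say that these $D$ cohorts are *paused*. The round has three parts.

1. Wait $t_i$ stages.
2. In one stage, replace $\mathcal P_i$ by $\mathcal P_{i+1}$ in the rule for pulling $S$.
3. Exchange $\mathcal P_{i+1}\cap\{U=i+D+1\}$ for $\mathcal P_{i+1}\cap\{U=i+1\}$, taking $O=\mathcal P_{i+1}^c$.

Stop after the first round with $n_{i+1}=n_0+t^*$. There are at most $(D+1)\log^*N+O(1)$ rounds, and their total length is $O(t^*)$.

No cohort is paused in $D+1$ consecutive rounds. So after part 1, more than $n_{i+1}$ entries have been read in every realization. In particular, $\mathcal P_{i+1}$ is determined before the latest pull of $R$.

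In part 2, a switch to $S$ requires $Z_{n_{i+1}}\ge z$. By the choice of $z$, it supports $S$ even after one further success. A switch to $R$ requires $Z_{n_{i+1}}\le0$, so it supports $R$.

In part 3, the exchanged events have equal $\nu$-values, because $U$ is independent of the state and the reward sequence. By (8), the part of $\mathcal P_{i+1}$ in each unpaused cohort has negative value after either reward. Steadiness then gives the condition on $O$, and Lemma 5.9 applies.

We now bound the contribution of this step to the regret in state $H$. The escort has $\nu(O')\le w_L/B$, so by (8)
$$w_HP_H(O')\le(1+O(e^{-cn_{i+1}}))\,w_L/B .$$
All other pulls of $S$ in round $i$ occur on $\mathcal P_i\cup\mathcal P_{i+1}$ and cost $O(t_ie^{-cn_i})$. For $i>D$ this is $O(e^{-ct_{i-D-1}/2})$. The error terms have bounded sum, so the total contribution is at most
$$\frac{(D+1)w_L}{B}\log^*N+O(1)\le(\kappa+\delta)\log^*N+O(1).$$

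*Step 4: finishing the test.* Let $Q$ be the event on which $S$ is now pulled. Then $P_H(Q)=O(e^{-ct^*})$ and $-\phi w_L\le\nu(Q)<0$. Since $\tau\ge\ln N/\ln\Lambda$, entry $\tau$ has not yet been read when $N$ is large.

Let $A_t$ be the event that entry $\tau$ is read at stage $t$. After every stage $t$, start an exchange that moves $A_t$ to $S$ permanently. For $A'$, use an independent lottery to select a part of what remains of $Q$ with $\nu(A')=\nu(A_t)$. If too little remains, take all of it, so that $\nu(A')\ge\nu(A_t)$.

On $A_t$ the likelihood ratio of the full history is at least $N(p_L/p_H)^j$. Hence $\nu(A_t^r)\le0$ for large $N$. The exchanges overlap in time, but at stage $t+1$ the switches to $S$ come only from exchange $t$, and the switch to $R$ comes only from exchange $t-1$. Thus every switch is IC.

Three kinds of pulls of $S$ contribute to the regret in state $H$.

- Pulls after the test has stopped cost $O(1)$, by (6).
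- By (5) and $W_t\ge W^1$, each $\nu(O^r)$ is bounded below by a positive constant. The escort of $A_t$ therefore has probability $O(P_L(A_t))$ in either state. The events $A_t$ are disjoint, so all the escorts together cost $O(1)$.
- Pulls on the remaining part of $Q$ cost at most $u\,w_HP_H(Q)$, where $u$ is the deterministic number of stages before $Q$ is used up.

In state $L$, arm $R$ is pulled at most $j+\tau$ times in all. By (6), this contributes at most $\frac{w_L}{I}\ln N+O(1)$ to the regret.

It remains to bound $u$. Until $Q$ is used up, all switches are neutral, so $W_t$ is constant and each stage has regret $w_L+\nu(Q)\ge(1-\phi)w_L$. Comparing with the bounds just obtained gives
$$(1-\phi)w_L\,u\le O(\ln N)+u\,w_HP_H(Q).$$
Hence $u=O(\ln N)$ and $uP_H(Q)=O(1)$. Adding the contributions of the four steps proves the proposition. Q.E.D.

Theorem 4.2 follows from (6) and Propositions 5.10 and 5.11, since $\delta$ is arbitrary.
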